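# TEMPERATURE ORDER AND THE STRUCTURAL STABILITY OF SIGNAL-VELOCITY LEARNING

Claude

*Autonomous unpublished manuscript*

## Abstract

A random adaptive bidirectional associative memory (RABAM) gives each neuron its own noise temperature. Does it matter which neurons are hotter? For the signal-velocity learning law $dm_{ij}=\eta S_i\,dS_j$, with $\eta>0$, it decides stability.

We study Cohen-Grossberg neurons whose amplification equals their signal slope and whose leak is stiff at large activations. Neuronal temperatures are positive and constant, and they differ across each synapse. Without synaptic noise, the bidirectional network has a stationary law, and mixes exponentially quickly, if every postsynaptic neuron is hotter than every presynaptic neuron. Otherwise the squared norm of its weights grows at least linearly in time, with probability one. When every synapse is noisy, the same order is necessary and sufficient for a stationary law with finite mean-squared weights. These criteria hold for every network size and learning rate, and under all bounded smooth unmodeled forces on the neurons.

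The proofs rest on an exact solution. When the two directions of each connection learn separately, and only neuronal noise acts, a network of any topology obeys detailed balance at unequal temperatures. Finally, for thermally switching zero-one neurons with the differential competitive law, the critical temperature ratio is $e-1$.

## I. Structural Stability and Heat Flow

Noise can do more than blur an equilibrium. Two coupled variables shaken at different temperatures tend to circulate about their rest point, and heat passes from one to the other [8]. A synapse that multiplies one signal by the velocity of another measures the area such circulation sweeps out. So it can turn zero-mean noise into systematic learning.

Can this destabilize a feedback network? Kosko [15] introduced RABAM models to argue that unsupervised learning survives Brownian perturbation. His equations carry a separate temperature for every neuron and synapse, but his conclusions do not depend on how these temperatures compare. He works out the signal Hebb and competitive laws. He admits the signal-velocity laws "under appropriate conditions." We ask which conditions these laws impose on the *temperatures*.

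Our main law is presynaptic signal times postsynaptic signal velocity. It is the differential competitive law [16] without its forgetting term. Laws of this kind go back to Sutton and Barto [22], and they serve as rate models of spike-timing-dependent plasticity [2,19,23].

The closest stability results we know separate the time scales. Helson [11] gives sufficient conditions for recurrence and for transience of the weights in a different, spiking model, in the limit of infinitely slow plasticity. Coolen, Penney, and Sherrington [6] solve a Hebbian network with one neuronal and one synaptic temperature, again for infinitely slow synapses. Benaïm and Gauthier [1] need no such limit. They find an exact invariant law, Gaussian in the memory variables, for self-repelling diffusions that are driven by position rather than velocity. Goldt and Seifert [9] bound learning by thermodynamic cost in feedforward networks.

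Below we obtain necessary and sufficient conditions for nonlinear feedback networks at any learning rate. The key is that the weights into a neuron record the heat that the neuron has given off. Heat usually depends on the path. Here it is a function of the state.

## II. The Tied and Untied Signal-Velocity RABAM Models

Neuron $k\in\{1,\dots,N\}$ has activation $x_k$, signal $S_k=S_k(x_k)$, and constant temperature $T_k>0$. The weight from $l$ to $k$ is $m_{lk}$, and $M$ denotes the array of weights. No neuron synapses on itself. The activations obey

$$
dx_k=[S_k'h_k-V_k'(x_k)+r_k]\,dt+\sqrt{T_k}\,dB_k,\qquad h_k=\sum_l S_l\,m_{lk}. \tag{1}
$$

All Brownian motions are independent. The *unmodeled forces* $r_k$ are arbitrary bounded smooth functions of the whole state. They can represent external inputs or fixed lateral connections, symmetric or not.

When $r=0$, (1) has Cohen-Grossberg form [5] with $a_k=S_k'$ and $b_k=V_k'/S_k'$. This amplification is one that [15] explicitly allows. With a quadratic leak potential $V_k$ it gives the neuron of [19].

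Throughout, $S_k$ and $V_k$ are smooth, the functions $S_k,S_k',S_k''$ are bounded, $S_k'>0$, and

$$
V_k'(x)\operatorname{sgn}x\to+\infty\ \text{ as }|x|\to\infty,\qquad |V_k''|\le C(1+|V_k'|). \tag{2}
$$

We call the neurons *stiff* if also

$$
S_k'(x)^4\,|V_k'(x)|\to\infty\quad\text{as }|x|\to\infty. \tag{3}
$$

Stiffness constrains only the tails. The logistic signal $(1+e^{-x})^{-1}$ is stiff with the leak $V'(x)=x+\delta\sinh 5x$, for any $\delta>0$. Positive constants $C$ and $c$ may depend on the network and may change from line to line.

The *tied model* is the bidirectional architecture of [15]. The neurons form two fields $F_X$ and $F_Y$, with indices $i$ and $j$. Each pair $(i,j)$ shares one weight, which learns at rate $\eta>0$:

$$
m_{ji}=m_{ij},\qquad dm_{ij}=\eta\,S_i\circ dS_j+\sqrt{T_{ij}}\,dB_{ij}. \tag{4}
$$

Thus $F_X$ is presynaptic and $F_Y$ is postsynaptic for purposes of learning.

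The *untied model* allows any directed graph. Each synapse learns separately, has no noise of its own, and has a nonzero rate of either sign:

$$
dm_{kl}=\eta_{kl}\,S_k\circ dS_l. \tag{5}
$$

An absent synapse has $\eta_{kl}=m_{kl}=0$. The circle denotes Stratonovich integration. The Itô integrals in (4) and (5) are the same, since distinct neurons have independent noise.

The two models have a common form. For each connected pair $k<l$ of the untied model, the product rule lets us write

$$
m_{kl}=\eta_{kl}z_{kl},\qquad m_{lk}=\eta_{lk}(c_{kl}+S_kS_l-z_{kl}),\qquad dz_{kl}=S_k\circ dS_l. \tag{6}
$$

For a two-way connection the initial state fixes the constant $c_{kl}$. For a one-way connection we take $c_{kl}=0$. We regard these constants as parameters and take $\xi=(x,z)$ as the state. Then $1+|M|$ and $1+|z|$ are comparable.

For the tied model, number $F_X$ first and put $z_{ij}=m_{ij}/\eta$. Compare it with the untied model that has

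$$
\eta_{ij}=\eta,\qquad \eta_{ji}=-\eta, \tag{7}
$$

and $c_{ij}=0$. The backward weights of that model are $m_{ij}-\eta S_iS_j$. So the tied model is that untied model with two additions: noise in $z$, and the bounded force $\eta S_i'S_i\sum_jS_j^2$ on neuron $i$. We absorb this force into $r_i$. In Sections III–V, $h_k$ is always computed from the weights (6).

## III. Quiet Networks and the Heat Identity

A change in $x_l$ moves the state along the vector field

$$
D_l=\frac{\partial}{\partial x_l}+S_l'\sum_{k<l}S_k\,\partial_{kl},\qquad \partial_{kl}=\frac{\partial}{\partial z_{kl}}.
$$

Sums involving $z_{kl}$ run over connected pairs. These fields are divergence-free, and for each connected pair

$$
[D_k,D_l]=S_k'S_l'\,\partial_{kl}. \tag{8}
$$

Define

$$
Q_l=\sum_{k:\ \eta_{kl}\ne0}\frac{m_{kl}^2}{2\eta_{kl}}-V_l(x_l).
$$

By (6), $D_lm_{kl}=\eta_{kl}S_kS_l'$, and every other field $D_n$ annihilates $m_{kl}$. This gives the *heat identity*:

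$$
D_lQ_l=S_l'h_l-V_l',\qquad D_nQ_l=0\quad(n\ne l). \tag{9}
$$

In the untied model with $r=0$, therefore, $dQ_l$ is the force on neuron $l$ times $\circ\,dx_l$. This is the heat released to its bath in the sense of Sekimoto [20].

For positive numbers $\beta_k$ put

$$
\Phi=\sum_k\beta_kQ_k,\qquad \kappa_{kl}=\beta_l\eta_{kl}+\beta_k\eta_{lk}. \tag{10}
$$

Since the signals are bounded,

$$
\begin{gathered}
\Phi=\tfrac12\sum_{k<l}\kappa_{kl}z_{kl}^2-\sum_k\beta_kV_k+O(1+|z|),\\
\partial_{kl}\Phi=\kappa_{kl}z_{kl}+O(1),\qquad \partial_{kl}^2\Phi=\kappa_{kl}.
\end{gathered}\tag{11}
$$

**Quiet Stability Theorem.** Remove the noise and the unmodeled forces from the untied model. If some positive numbers $\beta_k$ make every $\kappa_{kl}$ negative, then every trajectory is bounded and approaches the set of equilibria.

**Proof.** By (2) and (11), $-\Phi$ has compact sublevel sets. By (9), $\dot\Phi=\sum_k\beta_k\dot x_k^2$. The weights rest whenever the activations do. LaSalle's invariance principle now applies. Q.E.D.

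So the quiet untied network (7) is always globally stable: choose $\beta_i>\beta_j$. Noise takes this choice away. The temperatures then dictate the $\beta_k$.

## IV. The Gibbs Theorem and the Temperature Order Theorem

From now on $\beta_k=2/T_k$, and $\mu$ is the measure $e^\Phi d\xi$. By (9), both models have generator

$$
\mathcal L=\sum_k\frac{T_k}{2}\big[D_k^2+(D_k\Phi)D_k\big]+\sum_kr_kD_k+\sum_{k<l}\epsilon_{kl}\partial_{kl}^2. \tag{12}
$$

Here $\epsilon_{ij}=T_{ij}/(2\eta^2)$ in the tied model and $\epsilon=0$ in the untied model.

For fixed $x$, $\Phi$ is a sum of polynomials of degree at most two in the separate $z_{kl}$. So $\mu$ is finite exactly when every $\kappa_{kl}<0$. This is the *temperature order condition*:

$$
\frac{\eta_{kl}}{T_l}+\frac{\eta_{lk}}{T_k}<0\quad\text{for every connected pair.} \tag{13}
$$

**For the tied model, (13) says that $T_j>T_i$ for all $i$ and $j$.** We call a network *noncritical* if no $\kappa_{kl}$ vanishes. For the tied model this means $T_i\ne T_j$ for all $i$ and $j$.

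**Growth Lemma.** The process does not explode, and $E_\xi\sup_{t\le1}|z(t)|^2\le C(1+|z|^2)$ uniformly in $x$.

**Proof.** Let

$$
U=(1+|z|^2)^{1/2}+K\sum_k\int_0^{x_k}S_k'(s)\tanh s\,ds .
$$

The second term is nonnegative and bounded. We have $D_kU=S_k'[K\tanh x_k+O(1)]$, where the $O(1)$ does not depend on $K$. For large $K$, (2) then bounds $V_k'D_kU$ below. The functions $D_kU$, $D_k^2U$, $\partial_{kl}U$, and $\partial_{kl}^2U$ are bounded.

Hence $\mathcal LU\le CU$, and the martingale part of $U$ has quadratic variation at most $Ct$. The inequalities of Gronwall and Doob give the moment bound up to the explosion time. They also keep $z$ bounded on bounded time intervals. While $z$ is bounded, the drift in (1) points inward for large $|x_k|$. So $x$ cannot explode either. Q.E.D.

Write $P_t$ for the transition semigroup. By (8), the $D_k$ and their brackets span every tangent space. We use three standard consequences.

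1. The operators $\mathcal L-\lambda$ are hypoelliptic. For $t>0$, the kernel $P_t$ has a density and maps bounded measurable functions to continuous ones [12,13].
2. Each $P_t(\xi,\cdot)$, $t>0$, charges every nonempty open set. This follows from Chow's theorem and the support theorem [21], since the drift is a combination of the $D_k$.
3. If a stationary law exists, it is unique and attracts every initial state in total variation. This is Doob's theorem [17].

Let $\|\cdot\|$ be the norm of $L^2(\mu)$. Put

$$
\Gamma(f)=\sum_k\frac{T_k}2(D_kf)^2,\qquad \mathcal E(f)=\int\Gamma(f)\,d\mu .
$$

Let $\mathcal H$ be the closure of $C_c^\infty$ in the norm $(\mathcal E(f)+\|f\|^2)^{1/2}$.

**Semigroup Lemma.** If $\epsilon=0$, then $P_t$ acts on $L^2(\mu)$ as the analytic semigroup of the form
$$\mathcal A(f,g)=\mathcal E(f,g)-\sum_k\int r_k(D_kf)\,g\,d\mu,\qquad f,g\in\mathcal H.$$

**Proof.** Since $r$ is bounded, $\mathcal A$ is closed and sectorial. So it generates an analytic semigroup [14], and $\mathcal A_\lambda=\mathcal A+\lambda\langle\cdot,\cdot\rangle$ is coercive for large $\lambda$.

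Take $g\in C_c^\infty$ with $0\le g\le1$, and solve $\mathcal A_\lambda(f,\cdot)=\langle g,\cdot\rangle$. Then $(\lambda-\mathcal L)f=g$, so $f$ is smooth. Testing with $f^-$ gives $f\ge0$. Testing with $\psi=(f-1/\lambda)^+$ gives $\mathcal A_\lambda(\psi,\psi)=\int(g-1)\psi\,d\mu\le0$. Thus $f\le1/\lambda$.

Itô's formula and nonexplosion now give $f=\int_0^\infty e^{-\lambda t}P_tg\,dt$. Uniqueness of Laplace transforms and a monotone class argument identify the two semigroups. Q.E.D.

**Gibbs Theorem.** The untied model with $r=0$ is reversible with respect to $\mu$, for every graph and all learning rates and temperatures. It has a stationary law if and only if (13) holds. That law is $\mu$, normalized.

**Proof.** The form $\mathcal A$ is now symmetric, so $P_t$ is symmetric. Since $P_t1=1$, the measure $\mu$ is invariant. Under (13) it can be normalized.

Conversely, let $\pi$ be a stationary law, and take a compact $K$ with $\pi(K)>0$. Then $P_t(\xi,K)\to\pi(K)$ for every $\xi$. Fatou's lemma, applied to $\mu(K)=\int P_t(\xi,K)\,d\mu$, bounds the total mass of $\mu$ by $\mu(K)/\pi(K)$. So (13) holds. Q.E.D.

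The untied network (7) is therefore globally stable but not structurally stable in the stochastic sense of [15]. Arbitrarily faint noise, with a single $T_j\le T_i$, leaves it no stationary law.

Tying the weights adds a force, and $\mu$ need no longer be invariant. The criterion survives because of the next lemma. Its proof adapts the commutator method for Witten Laplacians [10]. Bruno and Calzi [4] treat related weighted sub-Laplacians.

**Compactness Lemma.** Let the network be stiff and noncritical. For every $A>0$ there is a compact set $K$ such that

$$
A\int_{K^c}f^2\,d\mu\le\mathcal E(f)+\|f\|^2\qquad(f\in\mathcal H). \tag{14}
$$

The embedding $\mathcal H\subset L^2(\mu)$ is compact, whether or not $\mu$ is finite.

**Proof.** The function $W=(1+|z|^2+\sum_kV_k'^2)^{1/2}$ has compact sublevel sets. By (2) and (9),

$$
|D_kW|+|D_k^2\Phi|\le CW,\qquad D_k\Phi=-\beta_kV_k'+O(1+|z|).
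$$

The adjoint of $D_k$ in $L^2(\mu)$ is $D_k^*=-D_k-D_k\Phi$. Let $f\in C_c^\infty$ have $\|f\|=1$ and support in $\{R\le W\le8R\}$. Then

$$
\|D_k^*f\|^2=\|D_kf\|^2-\int(D_k^2\Phi)f^2d\mu\le C[\mathcal E(f)+R]. \tag{15}
$$

Fix a small $\delta>0$. We show in two cases that $\mathcal E(f)\to\infty$ with $R$, uniformly in $f$.

Suppose first that every $|z_{kl}|\le2\delta W$ on the support of $f$. Then the leak dominates the force, and $\sum_k(D_k\Phi)^2\ge cR^2$ there for large $R$. Since $(D_k\Phi)f=-D_kf-D_k^*f$, inequality (15) gives $cR^2\le C[\mathcal E(f)+R]$.

Suppose next that one coordinate $z_{kl}$ has constant sign and satisfies $|z_{kl}|\ge\delta W$ on the support. By (11) and noncriticality, $\partial_{kl}\Phi$ has constant sign and modulus at least $cR$ there for large $R$. Integration by parts and (8) give

$$
-\frac12\int S_k'S_l'(\partial_{kl}\Phi)f^2d\mu=\langle f,[D_k,D_l]f\rangle
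=\langle D_k^*f,D_lf\rangle-\langle D_l^*f,D_kf\rangle .
$$

Let $s(R)$ be the least value of any $S_n'(x)$ subject to $|V_n'(x)|\le8R$. By (15),

$$
c\,s(R)^2R\le\mathcal E(f)^{1/2}[\mathcal E(f)+R]^{1/2}.
$$

So $\mathcal E(f)\ge\min\{R,\ cRs(R)^4\}$. Stiffness makes $Rs(R)^4\to\infty$.

It remains to localize. Cover the closed unit ball of $z$-space by the sets $\{\max|y_{kl}|<2\delta\}$, $\{y_{kl}>\delta\}$, and $\{y_{kl}<-\delta\}$. Take subordinate smooth functions whose squares sum to one, and evaluate them at $y=z/W$. Multiply them by $\chi(\log W-n)$, $n\in\mathbb Z$, where $\chi$ is smooth and supported in $(0,2)$ and $\sum_n\chi(t-n)^2=1$.

The resulting functions $\chi_\alpha$ satisfy $\sum\chi_\alpha^2=1$ and $\sum\Gamma(\chi_\alpha)\le C$. Hence, for every $f\in C_c^\infty$,

$$
\sum_\alpha\mathcal E(\chi_\alpha f)\le\mathcal E(f)+C\|f\|^2 .
$$

Each $\chi_\alpha f$ falls under one of the two cases. This proves (14).

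On compact sets, Hörmander's estimate [12] bounds a Sobolev norm of positive order by the norm of $\mathcal H$. Rellich's theorem and (14) then give the compact embedding. Q.E.D.

**Temperature Order Theorem.** Consider the untied model, or the tied model with all $T_{ij}=0$. Let it be stiff and noncritical, with arbitrary bounded smooth forces $r_k$.

(a) If (13) holds, there is a unique stationary law $\pi$. It attracts every initial state in total variation. For some $c,\gamma>0$,

$$
E_\pi e^{c|M|^2}<\infty,\qquad \|P_tf-\pi(f)\|\le Ce^{-\gamma t}\|f\|\quad(f\in L^2(\mu)).
$$

(b) If (13) fails, then from every initial state

$$
\liminf_{t\to\infty}\frac{|M(t)|^2}{t}>0\quad\text{with probability one.}
$$

**Proof.** The semigroup is analytic and has compact resolvent. So $P_t$ is compact on $L^2(\mu)$ for $t>0$.

(a) Now $\mu$ is finite, and the constant $1\in L^2(\mu)$ is fixed by $P_1$. The Fredholm alternative gives a real $\varphi\ne0$ with $P_1^*\varphi=\varphi$. The operator $P_1^*$ is positive and preserves integrals, so it also fixes $|\varphi|$. Normalizing $\int_0^1P_t^*|\varphi|\,dt$ gives a stationary law $\pi$ with density in $L^2(\mu)$. The Cauchy-Schwarz inequality gives the Gaussian moment. Doob's theorem gives uniqueness and attraction.

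Let $Z$ be the sum of the generalized eigenspaces of the generator for eigenvalues with nonnegative real part. By compactness, $Z$ is finite-dimensional, and $P_t$ decays exponentially on its spectral complement. The elements of $Z$ are smooth by hypoellipticity, and $\pi$ has full support. So the $L^1(\pi)$ norm is a norm on $Z$.

But $P_tf\to\pi(f)$ in $L^1(\pi)$ for every $f\in L^1(\pi)$. So $P_t\to0$ on $\{f\in Z:\pi(f)=0\}$, which forces this subspace to be zero. Thus $Z$ consists of the constants, and the exponential bound follows.

(b) Now $\mu$ is infinite. We claim that the spectral radius $\sigma$ of $P_1$ is less than one.

Suppose not. By the Krein-Rutman theorem, a compact positive operator with positive spectral radius has a nonnegative eigenfunction for that radius. So there is a nonzero $f\ge0$ in $L^2(\mu)$ with $P_1f=\sigma f\ge f$. Let $b$ be its essential supremum. We truncate, as in the weak maximum principle [7]. For $0<s<b$ put

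$$
g_s=\frac{(f-s)^+}{\|(f-s)^+\|}.
$$

Jensen's inequality gives $P_1g_s\ge g_s$, so $\|P_1g_s\|\ge1$. If $\mu(f=b)=0$, then $g_s\to0$ weakly as $s\uparrow b$, which contradicts compactness.

Hence $b$ is finite and is attained on a set of positive measure. Replace $f$ by its continuous version $\sigma^{-1}P_1f$. At a point where $f=b$ we have $P_1f=b$. The kernel charges all open sets, so $f\equiv b$. This is impossible in $L^2(\mu)$, and the claim follows.

So $\|P_n\|\le Ce^{-\gamma n}$ for some $\gamma>0$. Let $\Sigma_n=\{|z|^2\le\delta n\}$. By (11), $\mu(\Sigma_n)\le Ce^{C\delta n}$. For small $\delta$ the series $\sum_n\|P_n1_{\Sigma_n}\|$ converges. Therefore $\sum_nP_n(\xi,\Sigma_n)<\infty$ for almost every $\xi$.

The Growth Lemma and the strong Markov property give, for small $\delta'>0$ and large $n$,

$$
\Pr{}_\xi\Big(\inf_{n-1\le t\le n}|z(t)|^2\le\delta'n\Big)\le2P_n(\xi,\Sigma_n).
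$$

By the Borel-Cantelli lemma, $\liminf|z(t)|^2/t\ge\delta'$ almost surely for almost every initial state. The law at time one has a density, so this holds for every initial state. Q.E.D.

## V. The Synaptic Noise Theorem

A full RABAM shakes its synapses too. Synaptic noise is not a small perturbation in $L^2(\mu)$, so the spectral proof does not apply. Yet the threshold does not move.

**Synaptic Noise Theorem.** Let the tied model be stiff and noncritical, with arbitrary bounded smooth forces and arbitrary constant synaptic temperatures $T_{ij}>0$. It has a stationary law with $E|M|^2<\infty$ if and only if $T_j>T_i$ for all $i$ and $j$.

**Proof.** Both directions follow from one estimate, of the entropy type used for invariant measures in [3].

The generator is now elliptic. Start the process with a density $g\in C_c^\infty$. Let $\Omega$ be an open ellipsoid containing the support of $g$, let $\tau$ be the exit time, and let $\rho$ be the expected occupation density before $\tau$. Then $\mathcal L^\dagger\rho=-g$, where $\dagger$ denotes the Lebesgue adjoint. The function $\rho$ is smooth on $\overline\Omega$ and positive inside. By Hopf's lemma it vanishes to exactly first order on the boundary.

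For $\lambda>0$ put $\varphi=\lambda\rho e^{-\Phi}$. Let $p$ be either of the functions

$$
p(s)=s\log(1+s),\qquad p(s)=\Big(\frac s{1+s}\Big)^{1+\theta}\quad(0<\theta\le1). \tag{16}
$$

Both satisfy $0\le sp'\le2p$. Put $q(s)=\int_0^sp'(t)\,dt/t$ and $f=\sqrt{p(\varphi)}$, extended by zero. The boundary behavior of $\rho$ gives $f\in\mathcal H$ and $q(\varphi)\in W_0^{1,1}(\Omega)$. Testing the equation with $q(\varphi)$ yields

$$
\begin{aligned}
\lambda\int g\,q(\varphi)\,d\xi
={}&\int q'(\varphi)\Big[\Gamma(\varphi)-\varphi\sum_kr_kD_k\varphi\Big]d\mu\\
&+\sum_{i,j}\epsilon_{ij}\int q'(\varphi)\,\partial_{ij}\varphi\,(\partial_{ij}\varphi+\varphi\,\partial_{ij}\Phi)\,d\mu .
\end{aligned}
$$

We have $\Gamma(f)\le\frac12q'(\varphi)\Gamma(\varphi)$ and $\varphi^2q'(\varphi)\le2f^2$. So the first integral on the right is at least $\mathcal E(f)-C\|f\|^2$.

For the others use $u(u+v)\ge-v(u+v)$ and integrate by parts. Each is at least

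$$
-\int\big[\partial_{ij}\Phi\;\partial_{ij}(p(\varphi))+(\partial_{ij}\Phi)^2\varphi p'(\varphi)\big]d\mu
=\kappa_{ij}\|f\|^2-\int(\partial_{ij}\Phi)^2[\varphi p'(\varphi)-p(\varphi)]\,d\mu .
$$

Therefore, with $C$ independent of $\Omega$, $\lambda$, and $\theta$,

$$
\mathcal E(f)\le C\|f\|^2+C\int(1+|z|^2)[\varphi p'(\varphi)-p(\varphi)]^+d\mu+\lambda\int g\,q(\varphi)\,d\xi. \tag{17}
$$

*Sufficiency.* Suppose $\mu$ is finite. Let $\Omega$ increase to the whole space, and take $\lambda=1/E\tau$. Then $\lambda\to0$, and each $\varphi\mu$ is a probability measure. Use the first function in (16), for which $sp'-p\le s$ and $q\le2s$. The last term of (17) is then bounded.

For $u,v\ge0$ we have $uv\le u\log(1+u)+e^{2v}$. Take $u=\varphi$, and take $v$ to be a small multiple of $1+|z|^2$. This gives

$$
\int(1+|z|^2)\varphi\,d\mu\le C\|f\|^2+C. \tag{18}
$$

So (17) becomes $\mathcal E(f)\le C\|f\|^2+C$. The compact embedding implies, for every $\delta>0$, Ehrling's inequality

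$$
\|f\|^2\le\delta\,[\mathcal E(f)+\|f\|^2]+C_\delta\Big(\int f\,d\mu\Big)^2 .
$$

Since $f\le\varphi$, the last integral is at most one. Hence $\|f\|^2=\int\varphi\log(1+\varphi)\,d\mu$ is bounded independently of $\Omega$.

The densities $\varphi$ are thus uniformly integrable. A subsequence converges weakly in $L^1(\mu)$ to the density of a law $\pi$, and (18) gives $E_\pi|z|^2<\infty$. For bounded $\psi$ the Markov property gives

$$
\Big|\int(P_t\psi-\psi)\,\varphi\,d\mu\Big|\le2t\lambda\sup|\psi|\to0 .
$$

So $\pi$ is stationary.

*Necessity.* Let $\pi$ be stationary with $E_\pi|z|^2<\infty$. The Growth Lemma gives $\Pr_\pi(\sup_{t\le1}|z|\ge R/2)=o(R^{-2})$. Choose $L_R\ge R$ so that $\Pr_\pi(\sup_{t\le1}|x|\ge L_R/2)\le R^{-3}$. Take

$$
\Omega=\{|z|^2/R^2+|x|^2/L_R^2<1\},\qquad \lambda=\theta=R^{-2}.
$$

Use the second function in (16), for which $sp'-p\le\theta p$ and $q\le1/\theta$. Then (17) gives $\mathcal E(f)\le C\|f\|^2+1$. Since $f\le1$, inequality (14) with large $A$ bounds $\|f\|$ independently of $R$.

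On the other hand, stationarity and a union bound give $\Pr_\pi(\tau\le HR^2)\to0$ for each fixed $H$. The same holds with initial density $g$, because $\pi$ has a positive density by ellipticity. For any ball $B$, then,

$$
R^{-2}\int_B\rho\,d\xi\ \ge\ R^{-2}\int_0^{HR^2}\big[\Pr{}_g(\xi_t\in B)-\Pr{}_g(\tau\le HR^2)\big]dt\ \longrightarrow\ H\pi(B).
$$

Since $H$ is arbitrary, the left side tends to infinity. Off the support of $g$ we have $\mathcal L^\dagger\rho=0$, and Harnack's inequality [7] gives $\varphi\to\infty$ pointwise there. Thus $f\to1$ outside a compact set. Fatou's lemma now shows that $\mu$ is finite, which is (13). Q.E.D.

Noncriticality cannot be dropped from a criterion that ignores bounded forces. Take an untied model in which the largest $\kappa_{kl}$ is zero. With $r=0$ it has no stationary law. The bounded forces $r_k=-\frac12KT_kD_k(1+|z|^2)^{1/2}$ replace $\Phi$ with $\Phi-K(1+|z|^2)^{1/2}$. By (11), the new reversible measure is finite for large $K$.

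We do not settle the tied model when some $T_i=T_j$. Nor do we treat other amplification functions, passive weight decay, or laws that multiply two velocities.

## VI. Differential Competitive Learning

The differential competitive law [16] restores the forgetting term:

$$
dm_{ij}=(S_i-m_{ij})\,dS_j. \tag{19}
$$

We solve its tied version for zero-one signals. This is a separate jump model. We do not claim that it is a limit of (1).

One neuron switches at a time. During a switch of $S_j$, the weights follow (19) as $S_j$ runs from one value to the other. A switch of neuron $k$ from state $s$ to state $s'$ occurs at a rate $\nu(s,s')>0$ with

$$
\log\frac{\nu(s,s')}{\nu(s',s)}=\beta_k\int_s^{s'}(h_k+I_k)\,dS_k,\qquad|\log\nu(s,s')|\le C(1+|M|). \tag{20}
$$

Here $h_k$ uses the tied weights, and the inputs $I_k$ are constant. The first condition says that each neuron responds thermally to the work done on it. The Metropolis and Glauber rates built from this work both qualify.

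**Differential Competition Theorem.** On the states reachable from any initial state, the model (19)–(20) has a stationary law if and only if

$$
T_j>(e-1)\,T_i\quad\text{for all }i\text{ and }j. \tag{21}
$$

If $T_j<(e-1)T_i$ for some pair, then $|M|\to\infty$ along the sequence of switches, with probability one.

**Proof.** Put $z_{ij}=e^{S_j}m_{ij}$. Turning on neuron $j$ adds $(e-1)S_i$ to $z_{ij}$. The work done through that synapse is $S_i[1+(e-1)z_{ij}]/e$, with $z_{ij}$ evaluated before the switch. Turning on neuron $i$ leaves $z_{ij}$ fixed and does work $S_jz_{ij}/e$. Define

$$
\Phi=\sum_{i,j}\Big[\frac{\kappa_{ij}}2z_{ij}^2+\ell_{ij}z_{ij}+\frac{\beta_i}{e}S_iS_jz_{ij}\Big]+\sum_k\beta_kI_kS_k,\qquad
\kappa_{ij}=\frac{(e-1)\beta_j-\beta_i}{e(e-1)} .
$$

When neuron $i$ turns on, the change in $\Phi$ equals the log-ratio in (20). When neuron $j$ turns on, only synapses with $S_i=1$ contribute. For these the choice of $\kappa_{ij}$ matches the terms linear in $z_{ij}$, and we choose $\ell_{ij}$ to match the constant terms. So $e^\Phi$ satisfies detailed balance. Condition (21) says that every $\kappa_{ij}<0$.

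Start with all neurons off, and run the cycle "$i$ on, $j$ on, $i$ off, $j$ off." This adds $e-1$ to $z_{ij}$ and changes nothing else. So the reachable states consist of all signal patterns together with a full lattice of $z$ values.

Under (21), both $e^\Phi$ and the conductances $e^{\Phi(s)}\nu(s,s')$ are summable. The jump chain is then recurrent, the process does not explode, and $e^\Phi$ normalizes to a stationary law. Conversely, a stationary law of an irreducible chain forces recurrence and must be proportional to $e^\Phi$. But $e^\Phi$ is not summable if some $\kappa_{ij}\ge0$.

If $\kappa_{ij}>0$, repeating the cycle traces an infinite path whose $n$th conductance is at least $e^{cn^2-Cn}$. This path has finite total resistance, so the jump chain is transient [18]. It visits each bounded set only finitely often. Q.E.D.

## VII. Average Velocity Learning Is Hebbian Learning

What does a stable network learn? The law (5) contains no product of two signals and no decay term. Its stationary averages have the signal Hebb form all the same.

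**Hebbian Average Corollary.** Consider the untied two-field network (7) with $r=0$. Give $F_X$ the temperature $T_X$, and give $F_Y$ the temperature $T_Y>T_X$. In the stationary state the forward weights are conditionally independent and Gaussian given the activations, with

$$
E[m_{ij}\mid x]=\frac{\eta\,T_Y}{T_Y-T_X}\,(S_iS_j+c_{ij}),\qquad
\operatorname{Var}[m_{ij}\mid x]=\frac{\eta\,T_XT_Y}{2(T_Y-T_X)}. \tag{22}
$$

The activations have density proportional to

$$
\exp\Big[\frac{\eta}{T_Y-T_X}\sum_{i,j}(S_iS_j+c_{ij})^2-\frac2{T_X}\sum_iV_i-\frac2{T_Y}\sum_jV_j\Big]. \tag{23}
$$

**Proof.** Put $A=2\eta/T_Y$, $B=-2\eta/T_X$, and $w=S_iS_j+c_{ij}$. By (6) and (10), the pair $(i,j)$ contributes to $\Phi$ the term

$$
\frac A2z_{ij}^2+\frac B2(w-z_{ij})^2=\frac{A+B}2\Big(z_{ij}-\frac{Bw}{A+B}\Big)^2+\frac{AB}{2(A+B)}\,w^2 .
$$

Apply the Gibbs Theorem, use $m_{ij}=\eta z_{ij}$, and integrate out $z$. Q.E.D.

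The gain in (22) depends on the temperatures only through their ratio. It remains when both temperatures tend to zero in fixed proportion, while the variance disappears. In (23) the two fields interact at an effective temperature equal to the *difference* $T_Y-T_X$. Cooling the postsynaptic field toward $T_X$ makes this interaction arbitrarily strong, and at $T_Y=T_X$ the stationary law is lost.
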